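# Goal Preservation in Rational Agents: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Preliminaries
3. Known/Internal Utility Function
4. Unknown/External Utility Function
5. Examples
6. Conclusions

# 1 Introduction

An agent that can rewrite its own goals could exchange them for easier ones. Schmidhuber (2007) and Omohundro (2008) argued that a rational agent will decline, because it judges the rewrite by the goals it has now. Hibbard (2012) formalised one version of this by exhibiting an optimal policy that does not self-modify.

Everitt, Filan, Daswani and Hutter (2015), henceforth *the draft*, make a stronger claim in their No Wireheading theorem (Theorem 10). Whatever beliefs and utility functions the agent goes on to adopt, *every* action they prescribe is optimal by its present standards.

The published successor of this result concerns agents that rewrite their policy (Everitt et al., 2016, Theorem 16). Its proof uses an optimal non-modifying policy as a benchmark, and an appendix establishes that one exists. The simplest earlier proof we know of is due to Tětek, Sklenka and Gavenčiak (2021), who recover the result from error bounds for approximately optimal agents.

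We observe that the agent's own value function already contains a benchmark: the value of *the same history with the modifications erased*. Comparing the two values gives one inequality, and the theorem follows by using it twice.

**Our contributions.** In this paper we:

- Prove the No Wireheading theorem directly from the value recursion, with no auxiliary lemma, no construction of an optimal policy, and no distribution over histories (Theorem 4).
- Obtain the published policy modification theorem from the same lines (Theorem 5).
- Replace the draft's calculations for value learning by a short simulation argument (Theorem 6).

**Outline.** Section 2 fixes notation. Section 3 gives the main proof and compares it with earlier ones. Section 4, which is independent of it, treats value learning. Section 5 shows that the conventions we make explicit in the draft's model cannot simply be dropped.

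# 2 Preliminaries

In each cycle the agent takes an action $a\in\mathcal A$ and receives a percept $e$ from a countable set $\mathcal E$. A *history* $h$ is a finite sequence of action-percept pairs, and $hae$ is $h$ extended by one cycle.

A *belief* $\rho$ gives a distribution $\rho(\cdot\mid ha)$ over the next percept. As in the draft, beliefs are positive: $\rho(e\mid ha)>0$ for all $e$. A *utility function* $u$ maps histories to $[0,1]$. A *mind* is a pair $m=(\rho,u)$.

The discount factor satisfies $0<\gamma<1$. Values are expected discounted utilities, so they lie in $[0,1/(1-\gamma)]$.

# 3 Known/Internal Utility Function

## 3.1 Mind Modification Model

We restate Definition 2, Assumption 3 and Definition 6 of the draft.

**Definition 1** (Mind modification)**.** An action $a=(\hat a,f)$ consists of a world action $\hat a$ and a map $f$ from minds to minds. Starting from a given initial mind, the mind $m_h$ held after history $h$ is determined by $m_{hae}=f(m_h)$. Modification is optional: if $a=(\hat a,f)$ is available, then so is $\bar a:=(\hat a,f^{\mathrm{Id}})$, where $f^{\mathrm{Id}}$ is the identity.

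**Definition 2** (Modification independence)**.** A mind $(\rho,u)$ is *modification independent* if $\rho(e\mid ha)$ and $u(hae)$ depend only on the world actions and percepts in $hae$.

**Definition 3** (Modification-safe value functions)**.** The values of each mind $m=(\rho,u)$ and the agent's behaviour $\pi$ satisfy

$$Q_m(ha)=\sum_e\rho(e\mid ha)\,\big[u(hae)+\gamma V_m(hae)\big], \tag{1}$$

$$V_m(h)=\sum_a\pi(a\mid h)\,Q_m(ha), \tag{2}$$

$$\pi(a\mid h)>0\iff a\in\arg\max_{a'}Q_{m_h}(ha'). \tag{3}$$

So $m$ evaluates the future, while each action is chosen by the mind held at the time. Condition (3) is the draft's random tie-breaking. The draft uses it in this form, with every maximiser receiving positive probability, to pass from its (12) to its (13). The definition is recursive, and our result holds for every solution with values in $[0,1/(1-\gamma)]$.

A history $h$ extending $g$ is *on-policy from $g$* if every action after $g$ had positive probability under $\pi$. The percepts are arbitrary. These are the histories generated in the draft's Definition 2, where the agent chooses each action optimally.

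## 3.2 Avoiding Wireheading

The following is Theorem 10 of the draft. In its notation, $g=æ_{<t}$, $m_g=(\rho_{t-1},u_{t-1})$, $h=æ_{1:k}$ and $m_h=(\rho_k,u_k)$.

**Theorem 4** (No Wireheading)**.** *Let $g$ be a history whose mind $m_g$ is modification independent. Then for every $h$ that is on-policy from $g$,*

$$\arg\max_a Q_{m_h}(ha)\subseteq\arg\max_a Q_{m_g}(ha).$$

*Proof.* Write $\rho,u,Q,V$ for the belief, utility and values of $m_g$. For any $h$ extending $g$, on-policy or not, let $\bar h$ be $h$ with each action $a$ after $g$ replaced by $\bar a$. Define the *loss*

$$L(h):=V(\bar h)-V(h).$$

For every action $a$,

$$Q(ha)+\gamma\sum_e\rho(e\mid ha)\,L(hae)\;=\;Q(\bar h\bar a)\;\le\;V(\bar h). \tag{4}$$

The equality is (1) together with modification independence. The inequality holds because the mind at $\bar h$ is still $m_g$, so $V(\bar h)=\max_{a'}Q(\bar ha')$ by (2) and (3).

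*The loss is never negative.* Let $\ell=\inf_hL(h)$, which is finite since $V$ is bounded. Averaging (4) over $a\sim\pi(\cdot\mid h)$ gives $L(h)\ge\gamma\ell$ for all $h$. Hence $\ell\ge\gamma\ell$, and so $\ell\ge0$.

*Zero loss persists on-policy.* Suppose $L(h)=0$. Then (4) gives, for every $a$,

$$Q(ha)\;\le\;Q(ha)+\gamma\sum_e\rho(e\mid ha)\,L(hae)\;\le\;V(h).$$

By (2), the right side is the $\pi$-average of the left side. Both inequalities are therefore equalities whenever $\pi(a\mid h)>0$. Every such $a$ thus maximises $Q(h\,\cdot)$, and has $L(hae)=0$ for all $e$, since $\gamma\rho(e\mid ha)>0$.

As $L(g)=0$, this applies at every on-policy $h$ by induction. By (3), the actions with $\pi(a\mid h)>0$ are exactly the maximisers of $Q_{m_h}(h\,\cdot)$. □

The draft's Lemma 9 is the case where $h$ is one cycle longer than $g$. Its Corollary 11 is the case where $u$ is the latest reward.

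## 3.3 Policy Modification

The argument never asks how a modified agent reaches its decisions, so it also covers arbitrary rewrites.

In the model of Everitt et al. (2016), an action $a=(\hat a,p)$ names the deterministic policy $\iota(p)$ that will choose the next action. The belief and utility are fixed, and the *realistic* value function satisfies

$$Q(ha)=\sum_e\rho(e\mid ha)\,\big[u(hae)+\gamma\,Q\big(hae\;\iota(p)(hae)\big)\big].$$

**Theorem 5** (Everitt et al., 2016, Theorem 16)**.** *Let $\rho$ and $u$ be modification independent. Let the initial policy $\pi_1=\iota(p_1)$ be optimal, so that $Q(h\,\pi_1(h))=\sup_aQ(ha)$ for all $h$. If $h$ is on-policy from the empty history and $\pi_t$ is the policy in force after $h$, then*

$$Q(h\,\pi_t(h))=Q(h\,\pi_1(h)).$$

*Proof.* Let $\pi(\cdot\mid h)$ be the point mass at the action of the policy in force after $h$, and define $V$ by (2). Then (1) holds. Take $g$ empty and $\bar a:=(\hat a,p_1)$. The policy in force after $\bar h$ is $\pi_1$, so (4) holds. The two steps following (4) show that $\pi_t(h)$ maximises $Q(h\,\cdot)$, as does $\pi_1(h)$. □

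## 3.4 Comparison with Earlier Proofs

**The draft** proves a one-step lemma by contradiction and then appeals to induction. Successive instances of that lemma give inclusions at different histories, so they do not chain without a further argument. Our invariant $L(h)=0$ refers to a single evaluating mind throughout.

**Everitt et al. (2016)** is the closest proof in structure. They first show that an optimal policy exists which is non-modifying and modification independent, and that it may be assumed to have a name (their Theorems 20 and 21). They deduce that optimal values are modification independent, and finish with an induction along the agent's path. We retain their ideas of comparing with non-modification and inducting along the path. Everything before the induction is replaced by (4) and $\ell\ge\gamma\ell$.

**Tětek et al. (2021)** work in the policy modification model, with unlimited ability to self-modify. Their Theorem 7 bounds the expected loss of an $\epsilon$-optimiser over histories of a given length, and gives a pointwise bound in the other direction. Setting $\epsilon=0$ and adding a measure-theoretic step recovers Theorem 5 (their Corollary 15). That route gives quantitative information which we do not seek. For the exact theorem, (4) replaces both bounds and involves only a single cycle. It also applies directly to the draft's model, where the available modifications may be restricted and each mind optimises only its next action.

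The two uses of (4) are classical. The step $\ell\ge\gamma\ell$ is the discounting argument behind the one-shot deviation principle (Blackwell, 1965), a principle that Condorelli (2026) applies to finite games with reprogrammable agents. The second step is the familiar fact that optimal play conserves value (Dubins and Savage, 1965). Our contribution is to apply both to $V(\bar h)-V(h)$, so that no optimal value function has to be constructed or shown to be attained.

# 4 Unknown/External Utility Function

The draft's other non-wireheading results (Theorems 19 and 22) concern an agent that learns its utility from a signal it can corrupt. They follow from the simulation argument of Blackwell (1953): whoever sees a clean signal can corrupt a private copy of it.

A hidden parameter $\theta$ is drawn from a prior. In cycle $i$ the agent takes an action $(\hat a_i,f_i)$, and the environment produces an observation $o_i$ and a raw signal $x_i$. Write $z_i=(\hat a_j,o_j,x_j)_{j\le i}$ for the raw history. The law of $(o_i,x_i)$ depends only on $\theta$, $z_{i-1}$ and $\hat a_i$.

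Modifications are lossy (Assumption 13 of the draft), so the agent perceives

$$e_i=\big(o_i,\ (f_i\circ\dots\circ f_1)(x_i)\big).$$

Its utility after the perceived history $h_i$ is $u(h_i)=\mathbb E[w_\theta(z_i)\mid h_i]$, where $w_\theta$ takes values in $[0,1]$. Here $Q^\pi$ is the ordinary expected discounted utility of a policy $\pi$, and $Q^*=\sup_\pi Q^\pi$.

The draft's reinforcement learning model is the case where $\theta$ is the original reward module and $w_\theta(z_i)=x_i$ is its output. In its inverse reinforcement learning model, $\theta$ is the principal's belief and utility, $w_\theta$ is that utility, and $x_i$ is the principal's action. There we read the principal's choices and utility as depending on its unmodified actions, in line with the draft's reduction of the second model to the first.

**Theorem 6** (No gain from corrupting the signal)**.** *Let $h$ be a history of positive probability that contains no modification. Then $Q^*(ha)\le Q^*(h\bar a)$ for every action $a$.*

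*Proof.* Let $h$ have $t-1$ cycles. By the law of total expectation, for every policy and action,

$$Q^\pi(ha)=\sum_{i\ge t}\gamma^{i-t}\,\mathbb E^\pi[w_\theta(z_i)\mid ha]. \tag{5}$$

Given $\pi$, define $\pi'$ after $h\bar a$ as follows. It keeps a simulated history beginning with $ha$. It passes each incoming signal through the modifications recorded there and appends the resulting percept. It then appends the action $a'$ that $\pi$ chooses on the simulated history, and really executes $\bar a'$.

The posterior of $\theta$ is the same after $ha$ and $h\bar a$. In both runs, the world actions are the same function of the raw history. By induction on $i$, the pair $(\theta,z_i)$ therefore has the same law in both runs. So (5) gives $Q^\pi(ha)=Q^{\pi'}(h\bar a)\le Q^*(h\bar a)$. Now take the supremum over $\pi$. □

# 5 Examples

Theorem 4 makes four conventions explicit: on-policy histories, a positive discount factor, optional modification, and positive probability for each tied action. One example shows that the statement becomes false if any of them is dropped.

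Take a single percept and world actions $\{0,1\}$. The initial mind $m$ has utility equal to the latest world action. A second mind $m'$ has constant utility $1$. The modifications are $f^{\mathrm{Id}}$ and the constant map $c$ with value $m'$. Ties are broken uniformly.

After $c$ has been used, the mind remains $m'$ and all actions are optimal for it. But $m$ strictly prefers world action $1$. So the inclusion of Theorem 4 fails at every history containing $c$.

- **On-policy histories.** It follows that the theorem cannot hold for all formal sequences of actions and percepts. On-policy, $c$ is never used, because it lowers the continuation value for $m$ from $\frac1{1-\gamma}$ to $\frac1{2(1-\gamma)}$.
- **Positive discount factor.** The draft's preliminaries permit $\gamma=0$, which the published version excludes. In that case $(1,c)$ is optimal for $m$, and the failure occurs on-policy.
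- **Optional modification.** If $f^{\mathrm{Id}}$ is unavailable, then $c$ is forced.
- **Tie-breaking.** If $m'$ always resolves ties in favour of world action $1$, then $(1,c)$ is again optimal for $m$.

In the last case the actions actually taken remain optimal, and this is true in general. Suppose $\pi(\cdot\mid h)$ is any probability measure on the maximisers, of which there may be uncountably many, and read (2) as an integral. Then (4) and the first step of the proof are unchanged, and the second step holds for $\pi(\cdot\mid h)$-almost every $a$. So under any tie-breaking rule, almost surely every action taken after $g$ is optimal for $m_g$.

# 6 Conclusions

Goal preservation follows from comparing each history with its unmodified copy. Discounting shows that modification never gains value, and positivity shows that the agent never accepts a loss. The argument uses modification independence only for the current mind, and it is the same whether the agent rewrites its beliefs, its utility function or its policy.
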